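# A short proof of the stability criterion in combinatorial multicriteria optimization with regular partial criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kuzmin, Nikulin and Mäkelä (2017) characterized the stability of a multicriteria combinatorial problem whose partial criteria are both α-regular and β-regular. We give a short proof of this criterion under the same assumptions. Its necessity part is obtained from α-regularity and lower semicontinuity. That part was originally stated under α-regularity alone, and we show by an example that it is false in that generality.

**Keywords:** multicriteria combinatorial optimization, Pareto set, stability, quasistability, lexicographic perturbation

## 1. Introduction

The weights in a discrete optimization model are seldom known exactly, so one wants to know how the optimal solutions respond to small errors. With several criteria there are two basic questions. A problem is stable if small errors create no new Pareto optima, and quasistable if they destroy none.

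These questions were first answered for one type of criterion at a time: for linear criteria (see, e.g., Emelichev et al., 2002), for bottleneck criteria (Emelichev and Kuzmin, 2008a), and for minimin criteria (Emelichev and Kuzmin, 2008b; Emelichev et al., 2012). Kuzmin, Nikulin and Mäkelä (2017), cited below as KNM, proposed a general treatment in terms of the weights to which a solution is sensitive. Their main results assert that a certain combinatorial condition is necessary for stability when the criteria are α-regular (their Theorem 1), and sufficient when the criteria are β-regular (their Theorem 2). Necessity is the harder part, and we know of no other proof of it in this generality.

In this paper we prove necessity by a short argument. We lower weights one at a time, each so slightly that no earlier strict inequality is lost, and then examine a single competing solution that survives all the steps.

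The argument uses lower semicontinuity of the criteria. We therefore do not prove Theorem 1 of KNM as printed, and no proof is possible, since Proposition 1 below is a counterexample to it. The extra assumption is part of β-regularity, so the criterion for α- and β-regular problems is obtained at full strength. The new argument also closes a gap in the original proof, which breaks down even for continuous criteria (Example 1).

The definitions, and the plan of lowering sensitive weights while raising insensitive ones, come from KNM. Taking successive perturbations of ever smaller size is the classical lexicographic device of linear programming (see Charnes, 1952; Dantzig et al., 1955). The proofs of sufficiency and of the quasistability conditions are condensed forms of those in KNM and are included for completeness. No outside result is used in any proof.

## 2. Basic definitions and notations

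Let $\mathbb N_m=\{1,\dots,m\}$, and let $\mathcal X$ be a family of at least two subsets of $\mathbb N_m$, called feasible solutions. Let $A=[a_{ij}]\in\mathbb R^{n\times m}$ be a weight matrix with rows $A_i$. The problem $(\mathcal X,f,A)$ is to minimize
$$f(x,A)=\big(f_1(x,A_1),\dots,f_n(x,A_n)\big),\qquad x\in\mathcal X,$$
where each $f_i(x,\cdot)$ is a real function of the $i$th row only. Put
$$g_i(x,y,B_i)=f_i(x,B_i)-f_i(y,B_i).$$
Inequalities between vectors or matrices are understood entrywise.

A solution $y$ *dominates* $x$ at $B$ if $f(y,B)\le f(x,B)$ and $f(y,B)\ne f(x,B)$. The *Pareto set* $P(B)$ consists of the solutions that are not dominated at $B$. The *Slater set* $Sl(B)\supseteq P(B)$ consists of those $x$ for which no $y$ has $g_i(x,y,B_i)>0$ for all $i$. The set
$$P(x,B)=\{y\in P(B):\ f(y,B)\le f(x,B)\}$$
is nonempty, since it contains any minimizer of $\sum_i f_i(y,B_i)$ subject to $f(y,B)\le f(x,B)$.

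We write $\Omega(\varepsilon,A)$ and $\Omega(\varepsilon,A_i)$ for open balls of radius $\varepsilon$ in the Chebyshev norm, and $E_j$ for the $j$th unit row. The *sensitive elements* of $x$ are given by
$$N_i^+(x,B_i)=\{j:\ f_i(x,B_i+\delta E_j)>f_i(x,B_i)\text{ for some }\delta\text{ of arbitrarily small modulus}\},$$
$$N_i^-(x,B_i)=\{j:\ f_i(x,B_i+\delta E_j)<f_i(x,B_i)\text{ for some }\delta\text{ of arbitrarily small modulus}\},$$
and $N_i(x,B_i)=N_i^+(x,B_i)\cup N_i^-(x,B_i)$. The second argument is omitted when it is $A_i$.

Two types of criteria appear in the examples:
$$\text{(SUM)}\quad f_i(x,B_i)=\sum_{j\in x}b_{ij},\qquad\qquad \text{(MAX)}\quad f_i(x,B_i)=\max_{j\in x}b_{ij}.$$

## 3. Stability conditions

The problem $(\mathcal X,f,A)$ is *stable* if there is $\varepsilon>0$ such that $P(B)\subseteq P(A)$ for all $B\in\Omega(\varepsilon,A)$.

**Definition 1** *The function $f(x,\cdot)$ is α-regular at $A$ if, for some $\varepsilon>0$ and every $i\in\mathbb N_n$, the following hold on $\Omega(\varepsilon,A_i)$:*

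- (α.1) *$f_i(x,\cdot)$ is nondecreasing in each $b_{ij}$ with $j\in N_i(x)$;*
- (α.2) *for every $y\in\mathcal X$, the function $g_i(x,y,\cdot)$ does not depend on the variables $b_{ij}$ with $j\in N_i^-(x)\cap N_i^-(y)$;*
- (α.3) *$N_i(x,B_i)\subseteq N_i(x)$ at every point $B_i$.*

We write $x\vdash y$ if every index $i$ with $g_i(x,y,A_i)=0$ satisfies
$$N_i^+(y)\subseteq N_i^+(x)\quad\text{and}\quad N_i^-(x)\subseteq N_i^-(y).\tag{1}$$
The condition of KNM is
$$\forall x\in Sl(A)\ \ \exists y\in P(x,A)\quad (x\vdash y).\tag{2}$$

**Theorem 1** *Let $f(x,\cdot)$ be α-regular at $A$ for every $x\in Sl(A)$. Let $f_i(y,\cdot)$ be lower semicontinuous on a neighbourhood of $A_i$ for all $y\in P(A)$ and $i\in\mathbb N_n$. If $(\mathcal X,f,A)$ is stable, then (2) holds.*

All proofs are collected in the Appendix.

**Definition 2** *The function $f(x,\cdot)$ is β-regular at $A$ if, for some $\varepsilon>0$ and every $i\in\mathbb N_n$, the following hold on $\Omega(\varepsilon,A_i)$:*

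- (β.1) *$f_i(x,\cdot)$ is continuous;*
- (β.2) *$g_i(x,y,\cdot)\ge0$ for every $y\in\mathcal X$ that satisfies (1).*

**Theorem 2** *Let $f(x,\cdot)$ be β-regular at $A$ for every $x\in\mathcal X$. If (2) holds, then $(\mathcal X,f,A)$ is stable.*

Since (β.1) supplies the semicontinuity required in Theorem 1, the two theorems give the criterion of KNM with no added assumption.

**Corollary 1** *Let $f(x,\cdot)$ be α-regular at $A$ for every $x\in Sl(A)$ and β-regular at $A$ for every $x\in\mathcal X$. Then $(\mathcal X,f,A)$ is stable if and only if (2) holds.*

Theorem 1 of KNM is our Theorem 1 without the semicontinuity assumption. The two applications made of it there (Corollaries 1 and 3 of KNM) concern continuous criteria, for which the assumption holds. In general it cannot be dropped.

**Proposition 1** *There is a stable problem with two criteria and four feasible solutions such that $f(x,\cdot)$ is α-regular at $A$ and continuous at the point $A$ for every $x\in\mathcal X$, but (2) fails.*

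The original proof changes all weights at once by a common amount $\delta>0$. It lowers $a_{ij}$ when $j\in N_i^-(x)$ and raises it otherwise. The next example shows that this may fail to detect instability even for continuous criteria.

**Example 1** Take two (MAX) criteria, $\mathcal X=\{x,y\}$ with $x=\{1,2\}$ and $y=\{3\}$, and $A_1=(0,0,0)$, $A_2=(1,1,0)$. The criteria are continuous and α-regular at $A$. We have $x\in Sl(A)$ and $P(A)=\{y\}$. Condition (2) fails, because $g_1(x,y,A_1)=0$ and $N_1^+(y)=\{3\}\not\subseteq\{1,2\}=N_1^+(x)$. Accordingly, raising $a_{13}$ alone makes $x$ Pareto optimal.

However, $N_1^-(x)=N_2^-(x)=\emptyset$, so the matrix $B$ used in KNM adds $\delta$ to every weight. Then $g_1(x,y,B_1)=0$, whereas their proof asserts a negative value, and the Pareto set does not change.

## 4. Quasistability conditions

The problem $(\mathcal X,f,A)$ is *quasistable* if there is $\varepsilon>0$ such that $P(A)\subseteq P(B)$ for all $B\in\Omega(\varepsilon,A)$. The relevant condition is
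$$\forall x,y\in P(A)\quad\Big(f(x,A)=f(y,A)\ \Rightarrow\ \forall i\in\mathbb N_n\ \ N_i(x)=N_i(y)\Big).\tag{3}$$
The two results below are Theorems 4 and 5 of KNM, unchanged.

**Theorem 3** *If $(\mathcal X,f,A)$ is quasistable, then (3) holds.*

**Definition 3** *The function $f(x,\cdot)$ is γ-regular at $A$ if, for some $\varepsilon>0$ and every $i\in\mathbb N_n$, the following hold on $\Omega(\varepsilon,A_i)$:*

- (γ.1) *$f_i(x,\cdot)$ is continuous;*
- (γ.2) *$g_i(x,y,\cdot)$ is constant for every $y\in\mathcal X$ with $N_i(x)=N_i(y)$.*

**Theorem 4** *Let $f(x,\cdot)$ be γ-regular at $A$ for every $x\in\mathcal X$. If (3) holds, then $(\mathcal X,f,A)$ is quasistable.*

## 5. Conclusion

For α-regular, lower semicontinuous criteria, the necessity of (2) follows from one nested sequence of nonempty sets of competing solutions. The argument needs no case distinction on how $x\vdash y$ fails, no decomposition of a simultaneous perturbation, and no search for a new Pareto optimum at the end. Semicontinuity enters only to keep the sets nested, and without it the assertion is false. The stability criterion for criteria that are both α- and β-regular holds as originally stated.

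## 6. Appendix

PROOF OF THEOREM 1. Choose one $\varepsilon>0$ that serves for stability, α-regularity and semicontinuity. Let $z\in Sl(A)$. If $j\notin N_i(z)$, then by (α.3) the function $f_i(z,\cdot)$ is locally constant, hence constant, on each segment of $\Omega(\varepsilon,A_i)$ parallel to $E_j$. Together with (α.1), this gives:

(M) *On $\Omega(\varepsilon,A_i)$, the function $f_i(z,\cdot)$ is nondecreasing in all variables and does not depend on those with $j\notin N_i(z)$.*

So, after decreasing $\varepsilon$, we have for all $z\in Sl(A)$, all $i,j$ and all $0<\delta<\varepsilon$
$$j\in N_i^-(z)\iff f_i(z,A_i-\delta E_j)<f_i(z,A_i).\tag{4}$$

Fix $x\in Sl(A)$. For $B\in\Omega(\varepsilon,A)$ put
$$S(B)=\{y\in P(A):\ f(y,B)\le f(x,B)\}.$$
By stability, $S(B)\supseteq P(x,B)\ne\emptyset$. Moreover, $S(B')\subseteq S(B)$ whenever $B'\le B$ is close enough to $B$. Indeed, if $y\in P(A)$ and $f_i(y,B_i)>f_i(x,B_i)$, then lower semicontinuity and (M) give $f_i(y,B'_i)>f_i(x,B_i)\ge f_i(x,B'_i)$.

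Obtain $B^0$ from $A$ by adding $\varepsilon/2$ to every entry $(i,j)$ with $j\notin N_i(x)$. Then lower the entries $(i,j)$ with $j\in N_i^-(x)$ one at a time, each by a positive amount so small that the matrix stays in $\Omega(\varepsilon,A)$ and $S$ gains no element. This produces matrices $B^0,\dots,B^k$ with
$$S(B^0)\supseteq S(B^1)\supseteq\dots\supseteq S(B^k)\neq\emptyset.$$
Take $y\in S(B^k)$. We show that $y$ satisfies (2).

Since $y\in S(B^0)$, property (M) gives for every $i$
$$f_i(y,A_i)\le f_i(y,B_i^0)\le f_i(x,B_i^0)=f_i(x,A_i).\tag{5}$$
Thus $y\in P(x,A)$. Now fix $i$ with $g_i(x,y,A_i)=0$, so that equality holds throughout (5).

*The inclusion $N_i^-(x)\subseteq N_i^-(y)$.* Suppose it fails. Consider the first step, say step $l$, that lowers an entry $(i,j)$ with $j\notin N_i^-(y)$, and let $\delta$ be the amount of this step. Then
$$g_i(x,y,B_i^l)=g_i(x,y,B_i^0-\delta E_j)\le g_i(x,y,A_i-\delta E_j)<g_i(x,y,A_i)=0.$$
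The first equality is (α.2), because the entries of row $i$ lowered earlier have indices in $N_i^-(x)\cap N_i^-(y)$. The weak inequality is (M): undoing the initial raise leaves $f_i(x,\cdot)$ unchanged and cannot increase $f_i(y,\cdot)$. The strict inequality is (4), applied to $x$ and to $y$. This contradicts $y\in S(B^l)$.

*The inclusion $N_i^+(y)\subseteq N_i^+(x)$.* Let $j\notin N_i^+(x)$. If $j\in N_i^-(x)$, then $j\in N_i^-(y)$ as just shown, so by (α.2) the functions $f_i(x,\cdot)$ and $f_i(y,\cdot)$ have the same increments along $E_j$. Otherwise $j\notin N_i(x)$, and (M) and (5) give
$$f_i(y,A_i+\delta E_j)\le f_i(y,B_i^0)=f_i(y,A_i)\qquad\text{for }|\delta|\le\varepsilon/2.$$
Either way $j\notin N_i^+(y)$. Hence $x\vdash y$. □

PROOF OF THEOREM 2. Let $x\notin P(A)$. There is a solution $y$ that dominates $x$ at $A$ and satisfies $x\vdash y$. For $x\in Sl(A)$ it is given by (2), and for $x\notin Sl(A)$ any $y$ that is strictly better in all criteria will do. Near $A$, the positive differences $g_i(x,y,A_i)$ stay positive by (β.1), and the zero ones stay nonnegative by (β.2). So $x\notin P(B)$ for all $B$ near $A$. Since $\mathcal X$ is finite, the problem is stable. □

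PROOF OF PROPOSITION 1. Let $n=2$, $m=3$, and
$$x^0=\{1,2\},\quad x^1=\{1\},\quad x^2=\{2\},\quad x^3=\{1,2,3\},\qquad A=\begin{pmatrix}0&0&0\\1&1&-1\end{pmatrix}.$$
Let all the functions $f_i(x,\cdot)$ be of type (SUM), with the single exception
$$f_1(x^3,B_1)=\varphi(B_1)=\begin{cases}b_{11}+b_{12}&\text{if }b_{11}<0\text{ and }b_{12}<0,\\ \max\{b_{11},b_{12}\}&\text{otherwise.}\end{cases}$$

The function $\varphi$ is negative exactly on its first branch and is nondecreasing on each branch, so it is nondecreasing everywhere. It is continuous at $A_1$ and independent of $b_{13}$, and $N_1^+(x^3)=\{1,2\}$, $N_1^-(x^3)=\emptyset$. Each (SUM) function has $N_i^+(x,B_i)=N_i^-(x,B_i)=x$ at every point. Hence (α.1) and (α.3) hold. Condition (α.2) holds for two (SUM) functions because their common terms cancel, and it is vacuous for a pair involving $\varphi$.

We have $f(x^0,A)=(0,2)$, while the other three solutions have value $(0,1)$. Thus $P(A)=\{x^1,x^2,x^3\}$ and $x^0\in Sl(A)$. For $B\in\Omega(1,A)$, the solution $x^0$ is strictly worse than each of the others in the second criterion. In the first criterion it is no better than $x^1$ if $b_{12}\ge0$, no better than $x^2$ if $b_{11}\ge0$, and equal to $x^3$ in the remaining case. So $x^0$ is dominated at every such $B$, and the problem is stable.

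Finally, $g_1(x^0,y,A_1)=0$ for every $y\in P(A)$. The set $N_1^-(x^0)=\{1,2\}$ is contained in none of $N_1^-(x^1)=\{1\}$, $N_1^-(x^2)=\{2\}$, $N_1^-(x^3)=\emptyset$. Therefore (2) fails at $x^0$. □

PROOF OF THEOREM 3. If (3) fails, there are $x,y\in P(A)$ with $f(x,A)=f(y,A)$ and $j\in N_i(x)\setminus N_i(y)$ for some $i$. An arbitrarily small change of $a_{ij}$ alters the $i$th criterion of $x$, while the other criteria of $x$ and all criteria of $y$ keep their values. After this change one of $x,y$ dominates the other, so the problem is not quasistable. □

PROOF OF THEOREM 4. Let $x\in P(A)$ and $y\in\mathcal X$. If $f(x,A)=f(y,A)$, then $y\in P(A)$, and (3) with (γ.2) gives $f(x,B)=f(y,B)$ for all $B$ near $A$. Otherwise $g_i(x,y,A_i)<0$ for some $i$, and this inequality persists near $A$ by (γ.1). In both cases $y$ does not dominate $x$ near $A$. Since $\mathcal X$ is finite, the problem is quasistable. □
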